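# Optimal Sampling of Discrete Memoryless Channels: The Exact Rate of Convergence to Capacity for Almost Every Channel

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tope and Morris probe an unknown discrete memoryless channel (DMC) adaptively and maintain a bound on its capacity, with stated convergence rate $O(\sqrt{\log\log N\,\log N/N})$ after $N$ probes. We give a strategy whose capacity interval, with probability $1-\delta$, is valid at all times and has width $O(\sqrt{\ln\ln N/N})$, uniformly over channels with given alphabets. We then find the exact rate, in terms of an explicit channel constant $\sigma$ and a continuous nondecreasing function $\psi$ that is eventually at most $2\sqrt{\ln\ln N}$. If $\psi$ passes Kolmogorov's integral test, the width $2\sigma\psi(N)/\sqrt N$ is eventually attained on every channel with a unique optimal input distribution and $\sigma>0$. If $\psi$ fails the test, every adaptive strategy misses this rate on Lebesgue-almost every channel. We also prove a non-asymptotic bound on the number of probes. When the transition probabilities and the capacity are bounded away from zero, this bound is optimal for each individual channel up to logarithmic factors, however many inputs there are.**

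## I. Introduction

A code rate for an unknown channel must be chosen from measurements, and each measurement costs a channel use. This paper asks how quickly a rate that is guaranteed throughout the measuring process can approach capacity, and which inputs should be probed to get there.

The sender, Alice, applies one input $x\in\mathcal X$ at a time. The receiver, Bob, observes an output $y\in\mathcal Y$ drawn from an unknown probability mass function (*pmf*) $w_x$. A *strategy* chooses each input from the record so far, possibly at random. After $N$ probes it reports an interval $[R_L(N),R_U(N)]$ of width $\Delta(N)$. With probability at least $1-\delta$, all of these intervals should contain the capacity $C=C(w)$. The sample complexity $\tau_\epsilon$ is the first $N$ with $\Delta(N)\le\epsilon$.

We use nats and put $K=\min(|\mathcal X|,|\mathcal Y|)\ge2$. We write $uw=\sum_xu_xw_x$ for the output *pmf* under an input *pmf* $u$, and $\langle p,f\rangle=\sum_yp(y)f(y)$. For any output *pmf* $v$ for which the divergences are finite,

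$$I(u,w)=\sum_xu_xD(w_x\|v)-D(uw\|v).\tag{1}$$

Let $\Pi$ be the set of capacity-achieving input *pmf*s. Its members all induce the same output *pmf* $v^*$, and one of them has at most $K$ nonzero entries. The gaps $g_x=C-D(w_x\|v^*)$ are nonnegative, and every $u\in\Pi$ is supported on $\mathcal X^*=\{x:g_x=0\}$ [1, Sec. 4.5]. Define

$$f_x(y)=\ln\frac{w_x(y)}{v^*(y)}-D(w_x\|v^*)\ \text{ if }w_x(y)>0,\qquad f_x(y)=0\ \text{ otherwise},\tag{2}$$

$$\sigma_x=\langle w_x,f_x^2\rangle^{1/2},\qquad \sigma=\min_{u\in\Pi}\sum_xu_x\sigma_x.\tag{3}$$

A *boundary* is a continuous nondecreasing $\psi:[1,\infty)\to[1,\infty)$ with $\psi(t)\le2\sqrt{\ln\ln t}$ for large $t$. Its Kolmogorov integral is

$$J(\psi)=\int_1^\infty\psi(t)e^{-\psi(t)^2/2}\,\frac{dt}t.\tag{4}$$

Our starting point is the online algorithm of Tope and Morris [2]. They state the rate $O(\sqrt{\log\log N\log N/N})$, and their simulations suggest a saving of up to about $|\mathcal X|/|\mathcal Y|$ over sampling all inputs equally. Their earlier papers [3], [4] treat a single batch of samples, for which [3] reports the rate $O(\sqrt{\log\log N/N})$. For fixed $N$ and equal sampling, Egger et al. [5] estimate capacity with error of order $\sqrt{|\mathcal X||\mathcal Y|\ln(|\mathcal X|/\delta)/N}\,\ln N$. Liu et al. [6] study the learning of a decoding metric and a rate.

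Time-uniform bounds for a mean are much better understood. Robbins and Siegmund [7] and Howard et al. [8] construct iterated-logarithm boundaries, and Balsubramani [9] relates mixture boundaries to the integral test. Ramdas and Martinez-Taboada [10] attain the best leading constant among intervals centered at the sample mean. Lower bounds at the iterated-logarithm scale are due to Farrell [11], Korostelev [12], and Duchi and Haque [13]. Our converse gives the full integral test, for arbitrary estimates and arbitrary adaptive sampling.

We borrow several techniques. The compound channel built from divergence constraints comes from [2], [3]. Neyman allocation with an importance-weighted martingale is used in adaptive experiments [14]. Our count of under-sampled inputs adapts the bandit analysis of [15], and allocation tracking and the change-of-measure bound appear in [16]. Proving efficiency almost everywhere through a prior goes back to Le Cam [17]. Grama and Neumann [18] used Skorokhod embedding to compare statistical experiments.

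This paper proves the following.

1. For every DMC, $\Delta(N)=O(\sqrt{\ln\ln N/N})$ with probability $1-\delta$, with a constant depending only on $\delta$ and the alphabet sizes (Theorem IV.1). This order is necessary at every channel with $\sigma>0$ (Theorem V.2).
2. Up to logarithmic factors, $|\mathcal Y|\sum_x(g_x+\epsilon)^{-2}$ probes give width $\epsilon$. A refined form of this bound is optimal channel by channel, up to logarithmic factors, when the entries of $w$ and $C$ are bounded away from zero (Theorems IV.1 and V.1).
3. For almost every channel, a boundary $\psi$ gives an attainable rate $2\sigma\psi(N)/\sqrt N$ exactly when $J(\psi)<\infty$ (Theorem VI.1).
4. For almost every channel, adaptive sampling reduces the asymptotic sample complexity constant by a factor of at least $|\mathcal X|/|\mathcal Y|$ (Corollary VI.2).

Section II builds the confidence set, and Section III bounds its convergence. Section IV gives the sampling algorithm. Section V proves the converses, Section VI combines them with the upper bounds, and Section VII concludes.

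## II. A Sharper Probabilistic Compound Channel

We maintain a set $\Gamma$ of candidate channels. It starts as the set of all channels and shrinks as closed convex constraints are added. We report

$$R_L=\min_{w'\in\Gamma}C(w')=\max_u\min_{w'\in\Gamma}I(u,w'),\qquad R_U=\max_{w'\in\Gamma}C(w').\tag{5}$$

The two forms of $R_L$ agree by the minimax theorem. Thus at any rate below $R_L$, one sequence of codes is reliable for every channel in $\Gamma$ [19]. If $\Gamma$ becomes empty, we report $R_L=R_U=0$ from then on and probe arbitrarily. Ties are always broken by a fixed measurable rule.

The first kind of constraint controls single rows.

**Theorem II.1** *Multinomial Bound (Agrawal [20, Thm. I.3]).* *If $\hat p$ is the empirical pmf of $n$ independent samples from a pmf $p$ on $\mathcal Y$, then $\mathbb E\,e^{tD(\hat p\|p)}\le(1-t/n)^{-(|\mathcal Y|-1)}$ for $0\le t<n$.*

Let $N_x$ be the current number of probes of $x$, and put

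$$\beta(n)=2|\mathcal Y|+2\ln\frac{|\mathcal X|(2+\log_2n)^2}{\delta},\qquad r(n)=\sqrt{8\beta(n)/n}.$$

Whenever $N_x$ reaches $n=2^j$, $j\ge0$, we reset $\hat w_x$ to the empirical *pmf* of those $n$ outputs and add the *row constraint* $D(\hat w_x\|w'_x)\le\beta(n)/n$.

The Hellinger distance $h(p,q)=\|\sqrt p-\sqrt q\|_2$ satisfies $h^2\le D$. Hence

$$h(w'_x,w''_x)\le r(N_x)\qquad\text{for all }w',w''\in\Gamma\cup\{\hat w\}.\tag{6}$$

For channels we write $h(w,w')=\max_xh(w_x,w'_x)$.

Row constraints restrict every direction, but near a typical channel the capacity changes to first order in only one. The second kind of constraint learns that direction and restricts it tightly. Fix a boundary with $J(\psi)<\infty$, so that $\psi(t)\to\infty$. Choose an integer $m_0$ with

$$3\psi(t)^3\le t^{1/6}\ \ (t\ge m_0),\qquad e^{-\psi(m_0)^2/2}+\int_{m_0}^\infty\psi(t)e^{-\psi(t)^2/2}\frac{dt}t\le\frac\delta{12}.\tag{7}$$

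After each input has been probed once, the following rounds may be interleaved with any other probes. Initially $M_0=0$.

**Algorithm 1** Measurement round $t$, with $\gamma_t=t^{-1/6}$

1. Compute Eq. 2 for the channel $\hat w$ and clip it to $[-1/\gamma_t,1/\gamma_t]$. Call the result $\hat f_x$.
2. Set $s_x=\max_{w'\in\Gamma}\langle w'_x,\hat f_x^2\rangle^{1/2}$.
3. Choose $u$ to minimize $\sum_xu_xs_x$ subject to $I(u,\hat w)\ge C(\hat w)-\gamma_t^2$.
4. Set $S_t=\sum_x(u_xs_x+\gamma_t)$. Probe $X=x$ with probability $(u_xs_x+\gamma_t)/S_t$, and observe $Y$.
5. Set $M_t=M_{t-1}+\xi_t$, where $\xi_t$ is the affine function
$$\xi_t(w')=\frac{u_X\hat f_X(Y)}{u_Xs_X+\gamma_t}-\frac1{S_t}\sum_xu_x\langle w'_x,\hat f_x\rangle.$$
6. If $t\ge m_0$, add the constraint $|M_t(w')|\le\sqrt t\,\psi(t)$.

Let $\mathcal E$ be the event that the true channel stays in $\Gamma$ forever. On $\mathcal E$ the reported intervals are nested and contain $C$.

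**Theorem II.2** *Validity.* *For every channel and every adaptive interleaving, $\mathbb P(\mathcal E)\ge1-\delta$.*

*Proof.* The successive outputs for each input are i.i.d. Apply Theorem II.1 with $t=n/2$, followed by Markov's inequality. The row constraint at $n=2^j$ then excludes $w$ with probability at most $\delta/(2|\mathcal X|(j+2)^2)$. The sum over $x$ and $j$ is below $\delta/2$.

Let $\bar\xi_t=\xi_t(w)$ if round $t$ starts with $w\in\Gamma$, and $\bar\xi_t=0$ otherwise. The second term of $\xi_t(w)$ is the conditional mean of the first, so the $\bar\xi_t$ are martingale differences. They satisfy $|\bar\xi_t|\le2\gamma_t^{-2}=2t^{1/3}$. When $w\in\Gamma$, their conditional variance is at most

$$\frac1{S_t}\sum_x\frac{u_x^2s_x^2}{u_xs_x+\gamma_t}\le1.$$

It remains to show that their partial sums $\bar M_t$ cross $\pm\sqrt t\,\psi(t)$ at some $t\ge m_0$ with probability at most $\delta/2$. We split time into blocks, as in [8].

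Put $n_0=m_0$, $\psi_k=\psi(n_k)$ and $n_{k+1}=n_k(1+1/\psi_k)$, so that $n_k\to\infty$. Fix $k$, and let $\lambda=\psi_k/\sqrt{n_k}$ and $b=3n_k^{1/3}$. For $t\le2n_k$ we have $|\bar\xi_t|\le b$, and Eq. 7 gives $\lambda b\le1$ and $t\lambda^3b/4\le1/2$. Since $e^z\le1+z+z^2/2+|z|^3/4$ for $|z|\le1$, the process

$$\exp\big(\lambda\bar M_t-t\lambda^2/2-t\lambda^3b/4\big),\qquad t\le2n_k,$$

is a supermartingale.

Suppose $\bar M_t>\sqrt t\,\psi(t)$ for some $t\in[n_k,n_{k+1}]$. Then $\varrho=\sqrt{t/n_k}$ lies in $[1,1+1/(2\psi_k)]$, and the exponent is at least

$$\psi_k^2(\varrho-\varrho^2/2)-1/2\ge\psi_k^2/2-5/8.$$

By Ville's inequality, a crossing of either sign in this block has probability at most $2e^{5/8}e^{-\psi_k^2/2}$. For $k\ge1$,

$$\int_{n_{k-1}}^{n_k}\psi e^{-\psi^2/2}\frac{dt}t\ge\psi_{k-1}\ln(1+1/\psi_{k-1})\,e^{-\psi_k^2/2}\ge(\ln2)\,e^{-\psi_k^2/2}.$$

Sum over $k$, and use $2e^{5/8}/\ln2<6$ and Eq. 7. □

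## III. Bounding the Rate of Convergence

The factor $\log N$ in [2] enters through the continuity of entropy in the $L_1$ norm. In Hellinger distance, mutual information is Lipschitz.

**Lemma III.1** *Continuity.* *For every input pmf $u$ and all channels $w,w'$,*

$$|I(u,w)-I(u,w')|\le\pi\sum_xu_x\ln(e/u_x)\,h(w_x,w'_x).\tag{8}$$

*Moreover, $|C(w)-C(w')|\le\pi\ln(eK)\,h(w,w')$ and $\sigma\le\ln(eK)$.*

*Proof.* Discard the inputs with $u_x=0$. For $0<\theta<1$, let $w^\theta=(1-\theta)w+\theta w'$, and let $i_x=\ln(w_x^\theta/uw^\theta)$ on the support of $w_x^\theta$. Then

$$\frac d{d\theta}I(u,w^\theta)=\sum_xu_x\langle w'_x-w_x,i_x\rangle.$$

We have $i_x\le\ln(1/u_x)$. The outputs with $i_x<0$ contribute at most 1 to $\langle w_x^\theta,i_x^2\rangle$, because $z\ln^2z\le1$ on $(0,1]$. Therefore

$$\langle w_x^\theta,i_x^2\rangle\le\ln^2(1/u_x)+1\le\ln^2(e/u_x).\tag{9}$$

The inequality $(\sqrt a+\sqrt b)^2\le((1-\theta)a+\theta b)/(\theta(1-\theta))$ gives

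$$\sum_y\frac{(w'_x(y)-w_x(y))^2}{w_x^\theta(y)}\le\frac{h^2(w_x,w'_x)}{\theta(1-\theta)}.$$

Eq. 8 follows from Cauchy–Schwarz and $\int_0^1(\theta(1-\theta))^{-1/2}d\theta=\pi$.

If $u$ has at most $K$ nonzero entries, then $\sum_xu_x\ln(e/u_x)\le\ln(eK)$. The other two claims follow by choosing such an optimal $u$ in Eq. 8, and in Eq. 9 with $w'=w$. □

The exact constant requires a first-order expansion. Put $L_u(w')=\sum_xu_x\langle w'_x-w_x,f_x\rangle$. Part (a) below is known; see [21].

**Lemma III.2** *Local Expansion.* *Fix any channel $w$. The following hold with constants depending on $w$.*

*(a) $\operatorname{dist}(u,\Pi)=O\big(\sqrt{C-I(u,w)}\big)$.*

*(b) As $\rho=h(w,w')\to0$, the optimal output pmf of $w'$ is $v^*+O(\sqrt\rho)$, and*

$$C(w')=C+\max_{u\in\Pi}L_u(w')+O(\rho^{3/2}).\tag{10}$$

*Proof.* (a) By Eq. 1, $C-I(u,w)=\sum_xu_xg_x+D(uw\|v^*)$. So $\Pi$ is the polytope of *pmf*s with $uw=v^*$ and $\sum_xu_xg_x=0$. Hoffman's bound [22] says that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Pinsker's inequality now gives (a).

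(b) Suppose the positive entries of a *pmf* $p$ are bounded below and $h(p,p')\le\rho$. Then $p'-p=O(\rho)$, and $p'$ has mass at most $\rho^2$ outside the support of $p$. Taylor's formula for the entropy gives

$$H(p')-H(p)=-\sum_{y:\,p(y)>0}(p'(y)-p(y))\ln p(y)+O(\rho^2\ln(1/\rho)).$$

Let $u$ lie within a small distance $d$ of some $u^\circ\in\Pi$. Every $D(w_x\|v^*)$ is finite, so $uw=v^*+O(d)$ has the same support as $v^*$. Also $h(uw,uw')\le\rho$, by joint convexity of $h^2$. Apply the entropy expansion to $uw$ and to each $w_x$ to get

$$I(u,w')-I(u,w)=L_{u^\circ}(w')+O\big(d\rho+\rho^2\ln(1/\rho)\big),$$

uniformly in $u^\circ$. Taking $u=u^\circ$ proves the lower bound in Eq. 10.

Now let $u$ be optimal for $w'$. Lemma III.1 gives $C-I(u,w)=O(\rho)$, so by (a) we may take $d=O(\sqrt\rho)$. Since $I(u,w)\le C$, this proves the upper bound. It also gives $uw'=v^*+O(\sqrt\rho)$. □

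**Theorem III.3** *Convergence of Measurement Rounds.* *Suppose infinitely many measurement rounds are run. Almost surely on $\mathcal E$, at all times after round $m$,*

$$C-R_L\le2\sigma\,\psi(m)/\sqrt m+O(m^{-17/30}).\tag{11}$$

*If $\Pi$ is a single point, $\Delta$ obeys the same bound. The implied constant may depend on $w$, $\psi$, $\delta$ and the sample path.*

*Proof.* *Step 1: all rows are learned.* Since $s_x\le1/\gamma_t$, round $t$ probes each input with probability at least $\gamma_t^2/(1+|\mathcal X|)$. We use Lévy's conditional Borel–Cantelli lemma [23]: when the conditional probabilities of adapted events have a divergent sum, the number that occur is almost surely asymptotic to that sum. It shows that every $N_x\to\infty$.

On $\mathcal E$, Eq. 6 then gives $\hat w\to w$. Since $D(\hat w_x\|w_x)<\infty$, the two channels eventually have the same zero entries. By Lemma III.2, $\hat f\to f$ and the clipping stops, so $S_t$ is bounded.

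Each input therefore has probability at least a constant times $\gamma_t$. Lévy's lemma now shows that $N_x$ is at least a constant times $t^{5/6}$. By Eq. 6, from round $t$ onward,

$$h(w,w')=O(t^{-2/5})=o(\gamma_t^2)\qquad\text{for all }w'\in\Gamma\cup\{\hat w\}.\tag{12}$$

*Step 2: the allocation is nearly optimal.* Eq. 12 and Lemma III.2 give $\hat f=f+O(\gamma_t)$. The triangle inequality for $\|\sqrt{w'_x}\,\hat f_x\|_2$ then gives $s_x=\sigma_x+O(\gamma_t)$.

By Lemma III.1, all of $\Pi$ is eventually feasible in line 3 of Algorithm 1, and the chosen $u$ has $C-I(u,w)=O(\gamma_t^2)$. Hence the $u$ of round $t$ lies within $O(\gamma_t)$ of some $u^t\in\Pi$, and $S_t=\sigma+O(\gamma_t)$.

*Step 3: the constraint controls capacity.* Put $Z=\sum_{t\le m}1/S_t$ and $\bar u=Z^{-1}\sum_{t\le m}u^t/S_t$. Then $\bar u\in\Pi$ by convexity. Comparing harmonic and arithmetic means gives

$$\frac mZ\le\frac1m\sum_{t\le m}S_t=\sigma+O(\gamma_m).\tag{13}$$

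We also have $Z^{-1}\sum_{t\le m}\gamma_t/S_t=O(\gamma_m)$. If $\sigma>0$, this follows from Eq. 13 because $S_t$ is bounded below. If $\sigma=0$, it follows from Eq. 13 because $\gamma_t/S_t\le1$.

Take $w',w''\in\Gamma$ after round $m\ge m_0$. By Eq. 12, $w'-w''=O(m^{-2/5})$, so

$$\frac{M_m(w'')-M_m(w')}Z=L_{\bar u}(w')-L_{\bar u}(w'')+O(\gamma_mm^{-2/5}).$$

The numerator on the left is at most $2\sqrt m\,\psi(m)$ in absolute value. With Eq. 13 this gives

$$|L_{\bar u}(w')-L_{\bar u}(w'')|\le2\sigma\psi(m)/\sqrt m+O(m^{-17/30}).$$

By Eq. 10, $C(w')\ge C+L_{\bar u}(w')-O(m^{-3/5})$. Taking $w''=w$ proves Eq. 11. If $\Pi=\{\bar u\}$, then Eq. 10 gives $C(w')-C(w'')=L_{\bar u}(w')-L_{\bar u}(w'')+O(m^{-3/5})$, which bounds $\Delta$. □

## IV. Optimal Channel Sampling

Measurement rounds are efficient once the useful inputs are known. To find those inputs quickly we add *search rounds*. A search round takes the most optimistic channel in $\Gamma$ and probes each input in proportion to its term in Eq. 8. No input is ever permanently discarded.

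**Algorithm 2** Channel sampling

1. Probe each input once. Set $m=m'=0$ and set every credit $q_x=0$.
2. If $m\le m'$ or $\Delta\le\ln(eK)\,r(m)$, increase $m$ by one and run measurement round $m$.
3. Otherwise increase $m'$ by one and run a search round:
   - Find $w^+\in\Gamma$ and $u$, with at most $K$ nonzero entries, such that $I(u,w^+)=R_U$.
   - Set $b_x=\pi u_x\ln(e/u_x)\,r(N_x)$ and $b=\sum_xb_x$.
   - Add $b_x/b$ to each $q_x$, and probe $x$ once if $\lfloor q_x\rfloor$ has increased.
4. Return to line 2.

For an output *pmf* $v$, let $a_x(v)=C+\epsilon-D(w_x\|v)$. We measure the difficulty of a channel by

$$T_w(\epsilon)=\min\Big\{\sum_xa_x(v)^{-2}\ :\ a_x(v)\ge\epsilon/2\text{ for all }x\Big\}\ \le\ \sum_x\frac1{(g_x+\epsilon)^2}.\tag{14}$$

The inequality comes from $v=v^*$.

**Theorem IV.1** *Non-asymptotic Sample Complexity.* *There is a universal constant $c$ such that, for every channel, on $\mathcal E$, and for all $0<\epsilon\le1$, Algorithm 2 satisfies*

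$$\tau_\epsilon\le c\,\ell\,\min\Big\{\frac{|\mathcal X|\ln^2(eK)}{\epsilon^2},\ T_w(\epsilon)\ln^2\frac{eK}\epsilon\Big\},\qquad \ell=|\mathcal Y|+\ln\frac{|\mathcal X|\ln(e/\epsilon)}\delta.\tag{15}$$

*In particular $\Delta(N)=O(\sqrt{\ln\ln N/N})$ on $\mathcal E$, with a constant depending only on $\delta$ and the alphabet sizes.*

*Proof.* Let $v$ attain the minimum in Eq. 14. Put $a_x=a_x(v)$, $\Lambda_x=\ln(2eKa_x/\epsilon)$ and $A_x=\Lambda_x^2/a_x^2$. Since $\epsilon/2\le a_x\le\ln(eK)$,

$$1\le A_x\le4\ln^2(eK)/\epsilon^2,\qquad\Lambda_x\le2\ln(eK/\epsilon).$$

It therefore suffices to prove $\tau_\epsilon=O(\ell\sum_xA_x)$. All constants in this proof are universal. By Eq. 1, some input has $a_x\le\epsilon$, so $\sum_xA_x\ge\ln^2(eK)/\epsilon^2$.

We use one elementary fact. If $A\le4\ln^2(eK)/\epsilon^2$, then

$$n=O(A\beta(n))\quad\text{implies}\quad n=O(A\ell).\tag{16}$$

Indeed, $\beta(n)=O(\ell\sqrt n)$ first gives $n=O(A^2\ell^2)$. Substituting this into $\beta$ gives $\beta(n)=O(\ell)$.

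Consider a search round that starts with $\Delta>\epsilon$. By Eqs. 6 and 8, $I(u,w')\ge R_U-b$ for every $w'\in\Gamma$. Hence $\epsilon<\Delta\le b$ and $C-I(u,w)\le b$. By Eq. 1,

$$\sum_xu_xa_x\le\epsilon+C-I(u,w)\le2b.$$

Call $x$ *heavy* in this round if $b_x>u_xa_x/8$ and $b_x>\epsilon/(4K)$. The inputs that fail the first condition carry at most $b/4$ in total, and so do those that fail the second. So heavy inputs receive at least half of the round's credit.

Let $x$ be heavy, and put $u_0=\epsilon/(2Ka_x)\le1$, so that $\ln(e/u_0)=\Lambda_x$.

- If $u_x\ge u_0$, the first condition gives $r(N_x)>a_x/(8\pi\Lambda_x)$.
- If $u_x<u_0$, the second condition gives $r(N_x)>a_x/(2\pi\Lambda_x)$, because $z\ln(e/z)$ increases on $(0,1]$.

In both cases $N_x=O(A_x\beta(N_x))$, so $N_x=O(A_x\ell)$ by Eq. 16.

At the start of each round $q_x\le N_x$, and a round adds at most 1 to $q_x$. The total credit that $x$ receives while heavy is therefore $O(A_x\ell)$. It follows that $O(\ell\sum_xA_x)$ search rounds start with $\Delta>\epsilon$. These are the first search rounds, since $\Delta$ is nonincreasing, and together they use $\sum_x\lfloor q_x\rfloor\le m'$ probes.

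A measurement round that starts with $\Delta>\epsilon$ has either $m\le m'$ or $m<8\ln^2(eK)\beta(m)/\epsilon^2$. By Eq. 16 there are $O(\ell\sum_xA_x)$ such rounds. Finally, the initial probes number $|\mathcal X|\le\sum_xA_x$. □

**Theorem IV.2** *Asymptotic Rate.* *Almost surely on $\mathcal E$, the following hold, with implied constants as in Theorem III.3.*

*(a) If $\Pi$ is a single point, Algorithm 2 satisfies $\Delta(N)\le2\sigma\psi(N)/\sqrt N+O(N^{-17/30})$.*

*(b) If only measurement rounds follow line 1, then $C-R_L(N)$ satisfies this bound for every channel.*

*Proof.* The test $m\le m'$ ensures infinitely many measurement rounds. In case (a), Theorem III.3 and $\sigma\le\ln(eK)$ give

$$\Delta\le(4+o(1))\ln(eK)\sqrt{\ln\ln m/m}.$$

Since $r(m)\ge\sqrt{32\ln\ln m/m}$, the test in line 2 eventually always succeeds. So there are finitely many search rounds. In both cases $N-O(1)\le m\le N$, and Theorem III.3 gives the claim. □

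## V. Limits on All Sampling Strategies

We first show that $T_w(\epsilon)$ is the right measure of difficulty, even for a strategy designed with $w$ in mind.

**Theorem V.1** *Non-asymptotic Converse.* *Let $p>0$, let $C(w)$ and all entries of $w$ be at least $p$, and let $0<\epsilon\le p/2$ and $\delta\le1/4$. Consider a strategy that may stop and return an interval of length at most $\epsilon$. Suppose that, on every channel, it returns an interval missing the capacity with probability at most $\delta$. If on $w$ it returns a correct interval within $n$ probes with probability at least $1-\delta$, then*

$$n\ge c(p)\,T_w(\epsilon)\ln(1/\delta),$$

*where $c(p)>0$ depends only on $p$.*

*Proof.* Note that $|\mathcal Y|\le1/p$. Pad or truncate the run to exactly $n$ probes, and let $n_x$ be the expected number of probes of $x$ under $w$.

Suppose $C(w')>C+\epsilon$. The event of returning an interval containing $C$ within $n$ probes has probability at least $1-\delta$ under $w$ and at most $\delta$ under $w'$. The chain rule and data processing give

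$$\sum_xn_xD(w_x\|w'_x)\ge k:=(1-2\delta)\ln\frac{1-\delta}\delta\ge\frac13\ln\frac1\delta.\tag{17}$$

Put $\kappa=p^3/16$ and $b_x=\kappa\min(1,\sqrt{k/n_x})$. Let $u$ maximize $I(u,w)+\sum_xu_xb_x$, let $\Phi$ be the maximum, and put $v=uw$. The objective is linear once $uw$ is fixed, so we may choose $u$ with at most $|\mathcal Y|$ nonzero entries. The optimality conditions are $D(w_x\|v)+b_x\le\Phi$, with equality where $u_x>0$.

We claim that $\Phi\le C+\epsilon$. Suppose not. On the support of $u$ we then have $D(w_x\|v)\ge p/2$. Replace those rows by

$$w'_x=w_x+t_x(w_x-v),\qquad t_x=4b_x/p,$$

and leave the others unchanged. Since $t_x\le p^2/4$, we have $w'_x\ge w_x/2$. Convexity gives

$$D(w'_x\|v)\ge(1+t_x)D(w_x\|v)\ge D(w_x\|v)+2b_x.$$

Bounding divergence by the $\chi^2$ distance gives

$$D(w'_x\|w_x)\le t_x^2/p=b_x^2/\kappa\le b_x,\qquad D(w_x\|w'_x)\le2b_x^2/\kappa.$$

Joint convexity yields $D(uw'\|v)\le\sum_xu_xb_x$. By Eq. 1, $I(u,w')\ge\Phi>C+\epsilon$. But $\sum_xn_xD(w_x\|w'_x)\le2|\mathcal Y|\kappa k<k$, which contradicts Eq. 17. This proves the claim.

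By the claim and convexity, $a_x((v+v^*)/2)\ge(b_x+\epsilon)/2$ for all $x$. Hence

$$T_w(\epsilon)\le4\sum_xb_x^{-2}\le4\kappa^{-2}(|\mathcal X|+n/k).\tag{18}$$

It remains to bound $|\mathcal X|$. The channel $w$ is a mixture that gives weight $p|\mathcal Y|$ to the channel with uniform rows. By convexity, $C\le(1-p|\mathcal Y|)\ln K\le\ln K-p$.

Replace the $K$ rows with the smallest $n_x$ by *pmf*s concentrated near $K$ distinct outputs, with all entries at least $p'$. For a small enough $p'=p'(p)>0$, the new capacity can be made larger than $\ln K-p/2\ge C+\epsilon$. Eq. 17 gives $k\le(Kn/|\mathcal X|)\ln(1/p')$. Substitute this into Eq. 18 and use $K\le1/p$. □

Next we show that the iterated logarithm is needed at every channel with $\sigma>0$. The proof uses disjoint events at separated scales, in the tradition of [11], [13].

**Theorem V.2** *Converse at Each Channel.* *Suppose a strategy reports $R(N)$ with $\mathbb P_{w'}\{R(N)>C(w')\}\le\delta$ for all $w'$ and $N$. If $\sigma(w)>0$, then with probability at least $1-\delta$ under $w$,*

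$$\limsup_{N\to\infty}\,(C-R(N))\sqrt{N/(2\ln\ln N)}\ge\sigma.$$

*Proof.* Let $w_x^\theta=w_x(1-\theta f_x/\sigma_x)$, leaving rows with $\sigma_x=0$ unchanged. By Eq. 10, $C(w^\theta)=C-\theta\sigma+O(\theta^{3/2})$ as $\theta\downarrow0$.

If the claim fails, there is $a\in(0,1)$ such that the upper limit is below $a\sigma$ with probability greater than $\delta$. Put

$$n_k=k^k,\qquad\theta_k=a\sqrt{2\ln\ln n_k/n_k},\qquad E_k=\{R(n_k)>C(w^{\theta_k})\}.$$

There are then $k_0$ and $\eta>0$ such that $G_k=\bigcap_{k_0\le j<k}E_j$ has $\mathbb P_w(G_k)\ge\delta+3\eta$ for all $k>k_0$.

Write $\mathbb P_k$ for the law under $w^{\theta_k}$. On the first $n_{k-1}$ probes, its divergence from $\mathbb P_w$ is $O(n_{k-1}\theta_k^2)\to0$. Since $\mathbb P_k(E_k)\le\delta$, Pinsker's inequality gives $\mathbb P_k(G_k\setminus E_k)\ge2\eta$ for large $k$.

Under $\mathbb P_k$, the log-likelihood ratio $\ln(d\mathbb P_k/d\mathbb P_w)$ of $n_k$ probes splits into two parts. The conditional means total at most $(1+o(1))a^2\ln k$, and the remaining martingale has variance $O(\ln k)$. By Chebyshev's inequality, the log-likelihood ratio is at most $a\ln k$ with probability at least $1-\eta$ for large $k$.

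Hence $\mathbb P_w(G_k\setminus E_k)\ge\eta k^{-a}$. These events are disjoint and $\sum_kk^{-a}=\infty$, a contradiction. □

The exact converse needs two lemmas. Call $w$ *regular* if all its entries are positive and every $u\in\Pi$ is positive on all of $\mathcal X^*$.

**Lemma V.3** *Regular Channels.* *The regular channels form an open set of full Lebesgue measure. On this set $\Pi$ is a single point $u$, $|\mathcal X^*|\le K$, and $\sigma_x>0$ for $x\in\mathcal X^*$. The set $\mathcal X^*$ is locally constant, and $u,C,f,\sigma$ are smooth functions of $w$.*

*Proof.* If a positive channel is not regular, some $x\in\mathcal X^*$ is unused by an optimal input. Then $C$ and $v^*$ are those of the channel with row $x$ deleted, and $D(w_x\|v^*)=C$. Given the other rows, this confines $w_x$ to a level set of a strictly convex function. Such a set is null, so Fubini's theorem gives full measure.

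Let $w$ be regular. The coefficients of any linear dependence among the rows in $\mathcal X^*$ sum to zero. We could therefore move an optimal $u$ along that dependence, inside $\Pi$, until a coordinate vanished. So these rows are independent, which gives uniqueness and $|\mathcal X^*|\le K$.

If $\sigma_x=0$ for some $x\in\mathcal X^*$, then $w_x=v^*$ and $C=0$. Every input *pmf* would then be optimal, contradicting uniqueness.

The Hessian of $I(\cdot,w)$ at $u$ is the form $a\mapsto-\sum_y(aw)(y)^2/v^*(y)$. By independence, it is negative definite on vectors supported on $\mathcal X^*$. The implicit function theorem gives a smooth, positive maximizer on this face for nearby channels. The strict inequalities $g_x>0$ off $\mathcal X^*$ persist, as does the independence of the rows. So this maximizer is the unique optimal input, and nearby channels are regular. □

We use Kolmogorov's test [24] in the following form. If $\phi\ge1$ is continuous and nondecreasing with $J(\phi)=\infty$, then a standard Brownian motion almost surely exceeds $\sqrt t\,\phi(t)$ at arbitrarily large times. The next lemma extends this from the sample mean to arbitrary estimates, by a reflection like the one in Lévy's maximal inequality.

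**Lemma V.4** *Reflection.* *Let $\psi$ be a boundary with $J(\psi)=\infty$, and put*

$$t_N=N+N^{3/4},\qquad c_N=\psi(N)/\sqrt N+N^{-3/4}.$$

*Let $V_t=\theta t+B_t$, where $B$ is a standard Brownian motion. Let $A_N\subset\mathbb R$ have diameter at most $2c_N$ and be determined measurably by $(V_t)_{t\le t_N}$ and independent randomization. Then for almost every $\theta$, almost surely $\theta\notin A_N$ for infinitely many $N$.*

*Proof.* Draw $\theta$ from a standard normal prior. Let $\mathcal F_N$ be generated by the randomization and $(V_t)_{t\le t_N}$. Put

$$\mu_N=\frac{V_{t_N}}{1+t_N},\qquad e_N=\theta-\mu_N=\frac{\theta-B_{t_N}}{1+t_N}.$$

For $s\le t$ we have $\operatorname{Cov}(\theta-B_t,V_s)=0$. So $(e_j)_{j\ge N}$ is a centered Gaussian sequence independent of $\mathcal F_N$.

The process $\theta-B_t$ has the law of a standard Brownian motion at time $1+t$. Apply Kolmogorov's test to $\phi=\psi+1/\psi$, which is nondecreasing and has $J(\phi)\ge e^{-3/2}J(\psi)=\infty$. The gaps $t_{N+1}-t_N$ are bounded, so the oscillation of the process over the $N$th gap is almost surely $O(\sqrt{\ln N})$. Thus, infinitely often,

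$$(1+t_N)e_N\ge\sqrt N\psi(N)+\sqrt N/\psi(N)-O(\sqrt{\ln N}).$$

Since $(1+t_N)c_N=\sqrt N\psi(N)+O(N^{1/4}\psi(N))$, almost surely $|e_N|>c_N$ infinitely often.

Fix $k\le n\le n'$. Let $E_N$ be the event that $N$ is the *last* index in $[n,n']$ with $|e_N|>c_N$. This event depends only on $(|e_j|)_{j\ge N}$. On $E_N$, at least one of the points $\mu_N\pm e_N$ lies outside $A_N$. Changing the sign of $(e_j)_{j\ge N}$ preserves both $E_N$ and the conditional law given $\mathcal F_N$. Since $\theta=\mu_N+e_N$,

$$\mathbb P(E_N,\ \theta\notin A_N\mid\mathcal F_N)\ge\tfrac12\mathbb P(E_N).$$

The events $E_N$ are disjoint, and the probability of their union tends to 1 as $n'\to\infty$. Condition on $\mathcal F_k$, sum over $N$, let $n'\to\infty$, and then let $n\to\infty$. This gives

$$\mathbb P(\theta\notin A_N\text{ infinitely often}\mid\mathcal F_k)\ge\tfrac12\qquad\text{for every }k.$$

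Because $\theta=\lim V_t/t$, this event belongs to $\mathcal F_\infty$ up to a null set. By Lévy's zero-one law it has probability 1. Fubini's theorem finishes the proof. □

Call a strategy *cyclic* if it probes all inputs in a fixed cyclic order. For a regular channel with optimal input $u$, put

$$\sigma_{\rm all}^2=|\mathcal X|\sum_xu_x^2\sigma_x^2.$$

**Theorem V.5** *Exact Converse.* *Let $\psi$ be a boundary with $J(\psi)=\infty$. Fix any strategy that reports a number $R(N)$ after $N$ probes. For Lebesgue-almost every channel,*

$$\mathbb P_w\big\{0\le C-R(N)\le2\sigma\psi(N)/\sqrt N\ \text{ for all large }N\big\}=0.\tag{19}$$

*For a cyclic strategy, the same holds with $\sigma_{\rm all}$ in place of $\sigma$.*

*Proof.* We simulate the channel from a Brownian motion with unknown drift, and then apply Lemma V.4.

*Step 1: a one-parameter family.* On the regular set, define $\varsigma$ and $z_x$ as follows.

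- In the general case, $\varsigma=\sigma$, with $z_x=f_x/\sigma_x$ on $\mathcal X^*$ and $z_x=0$ elsewhere.
- In the cyclic case, $\varsigma=\sigma_{\rm all}$ and $z_x=|\mathcal X|u_xf_x/\sigma_{\rm all}$.

Since $\langle w_x,z_x\rangle=0$, the equation $\partial_\theta w_x(y)=w_x(y)z_x(y)$ defines a smooth local flow of channels. By Eq. 10, $dC/d\theta=\varsigma>0$ along the flow, so the vector field never vanishes.

Locally, smooth coordinates therefore turn the flow lines into parallel segments. The probability in Eq. 19 is measurable in $w$. By Fubini's theorem, it suffices to prove Eq. 19 for almost every $\theta$ on a compact arc $\{w^\theta:\theta\in\Theta\}$. Constants below may depend on this arc.

Let $F_x(\theta)=\langle w^\theta_x,z_x^2\rangle$, with $z_x$ evaluated at $w^\theta$. In the general case $F_x\le1$, and in the cyclic case $\sum_xF_x=|\mathcal X|$. In both cases the probed inputs $X_n$ satisfy

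$$\sum_{n\le N}F_{X_n}(\theta)\le N+|\mathcal X|.\tag{20}$$

*Step 2: success locates $\theta$.* Define

$$A_N=\{\theta\in\Theta:\ 0\le C(w^\theta)-R(N)\le2\varsigma(w^\theta)\psi(N)/\sqrt N\}.$$

If $\theta_1<\theta_2$ lie in $A_N$, then $\int_{\theta_1}^{\theta_2}\varsigma\,d\theta\le2\varsigma(w^{\theta_2})\psi(N)/\sqrt N$. On the arc, $\varsigma$ is Lipschitz and bounded below. Hence

$$\theta_2-\theta_1\le2\psi(N)/\sqrt N+O(\psi(N)^2/N).$$

So $A_N$ has diameter at most $2c_N$ for all $N$ beyond a deterministic threshold.

*Step 3: the simulation.* Given $V_t=\theta t+B_t$, answer the $n$th probe using two consecutive fresh pieces of the path.

The first is a pilot piece of duration $n^{2/3}-(n-1)^{2/3}$. Divide the sum of all pilot increments so far by $n^{2/3}$, and project onto $\Theta$ to obtain $\hat\theta_n$. By the strong Markov property, the pilot increments are independent Gaussians. For $\theta\in\Theta$, the error $\eta_n=\theta-\hat\theta_n$ is bounded and satisfies

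$$\mathbb E|\eta_n|\le n^{-1/3},\qquad\mathbb E\eta_n^4\le3n^{-4/3}.\tag{21}$$

The second piece is a Skorokhod embedding [23]. Let the strategy request $x$, and let $p$ and $z$ be the values of $w_x$ and $z_x$ at $\hat\theta_n$. Use fresh randomness to select either a single output or a pair:

- Select a single $y$ with $z(y)=0$ with probability $p(y)$, and return it at once.
- Select a pair with $z(y)<0<z(y')$ with probability $p(y)p(y')(z(y')-z(y))/\langle p,\max(z,0)\rangle$. Follow the increment of $V_t-\hat\theta_nt$ until it reaches $z(y)$ or $z(y')$, and return the corresponding output.

These probabilities sum to 1 because $\langle p,z\rangle=0$.

Let $Y$ be the returned output and $\zeta_n$ the duration of the second piece. Condition on the past, including $\hat\theta_n$ and $x$. If the residual drift $\eta_n$ were zero, the exit formulas for Brownian motion would give $Y\sim p$, $\mathbb E_0\zeta_n=F_x(\hat\theta_n)$ and $\mathbb E_0\zeta_n^2=O(1)$. By Girsanov's theorem, the actual law has density $\exp(\eta_nz(Y)-\eta_n^2\zeta_n/2)$ relative to that driftless law.

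The conditional *pmf* $\tilde p$ of $Y$ and the conditional moments of $\zeta_n$ therefore satisfy

$$\tilde p(y)=p(y)(1+\eta_nz(y))+O(\eta_n^2)=w_x^\theta(y)+O(\eta_n^2),\tag{22}$$

$$\mathbb E[\zeta_n\mid\text{past}]\le F_x(\theta)+O(|\eta_n|),\qquad\mathbb E[\zeta_n^2\mid\text{past}]=O(1).\tag{23}$$

Jensen's inequality, with $\mathbb E_0[\zeta_n\mid Y=y]=O(1)$, shows that the entries of $\tilde p$ are bounded below. So Eq. 22 gives $D(w_x^\theta\|\tilde p)=O(\eta_n^4)$.

*Step 4: the simulation finishes on time.* By Eq. 21, $\sum_nn^{-3/4}|\eta_n|<\infty$ almost surely. By Eq. 23, the martingale $\sum_nn^{-3/4}(\zeta_n-\mathbb E[\zeta_n\mid\text{past}])$ is bounded in $L^2$ and so converges. Kronecker's lemma and Eq. 20 show that $N$ probes take time

$$N^{2/3}+\sum_{n\le N}\zeta_n\le N+o(N^{3/4}).$$

Almost surely this is at most $t_N$ for all large $N$.

Replace $A_N$ by the empty set whenever the simulation is late or $N$ is below the threshold of Step 2. Lemma V.4 then applies. For almost every $\theta\in\Theta$, the event in Eq. 19 has probability zero in the simulation.

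*Step 5: return to the real channel.* Let $Q_\theta$ be the joint law of the strategy's randomness, the pilot increments and the simulated probes. Let $P_\theta$ be the corresponding law when outputs come from $w^\theta$ and the pilots are generated independently. The two laws differ only in the conditional distributions of the outputs. By the chain rule and Eq. 21,

$$D(P_\theta\|Q_\theta)=\sum_nO(\mathbb E\eta_n^4)<\infty.$$

Thus $P_\theta\ll Q_\theta$ on the entire infinite record. The event is therefore null for the real channel as well. □

## VI. Results

The upper and lower bounds combine into a complete description of the attainable boundaries.

**Theorem VI.1** *Exact Convergence Rate.* *Let $\psi$ be a boundary and $0<\delta<1$.*

*(a) Suppose $J(\psi)<\infty$, and run Algorithm 2 with the boundary $\max(1,\psi-1/\psi)$. On every channel, with probability at least $1-\delta$, all its intervals contain $C$ and Eq. 15 holds. If the optimal input is unique and $\sigma>0$, as is true for almost every channel, then almost surely on the same event,*

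$$0\le C-R_L(N)\le\Delta(N)\le2\sigma\psi(N)/\sqrt N\qquad\text{for all large }N.$$

*(b) Suppose $J(\psi)=\infty$. For every strategy and almost every channel, the probability that $0\le C-R_L(N)\le2\sigma\psi(N)/\sqrt N$ for all large $N$ is zero.*

*Proof.* The modified boundary has a finite integral, because $(\psi-1/\psi)^2\ge\psi^2-2$. The margin $2\sigma/(\psi(N)\sqrt N)$ absorbs the remainder in Theorem IV.2. Part (a) follows from Theorems II.2, IV.1 and IV.2 and Lemma V.3. Part (b) is Theorem V.5. □

For example, take $\psi(t)^2=2\ln\ln t+a\ln\ln\ln t$ for large $t$. The integrand of Eq. 4 then has order $(\ln\ln t)^{(1-a)/2}/(t\ln t)$. In the sense of Theorem VI.1, the rate

$$2\sigma\sqrt{\frac{2\ln\ln N+a\ln\ln\ln N}{N}}\tag{24}$$

is attainable if and only if $a>3$. Since $\sigma\le\ln(e|\mathcal Y|)$, its constant stays bounded however many inputs there are.

We now compare with Algorithm ALL of [2], which samples all inputs equally and can be run cyclically. For a strategy that reports intervals, define the sample complexity constant

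$$\mathcal N=\limsup_{\epsilon\to0}\frac{\epsilon^2\,\tau_\epsilon}{\ln\ln(1/\epsilon)}.$$

**Corollary VI.2** *Sample Complexity Reduction.* *Fix a strategy. For almost every channel, almost surely on the event that all its intervals contain $C$, we have $\mathcal N\ge8\sigma^2$. If the strategy is cyclic, then $\mathcal N\ge8\sigma_{\rm all}^2$. Algorithm 2, with the boundary of Eq. 24 and $a=4$, has $\mathcal N=8\sigma^2$ almost surely on $\mathcal E$, for almost every channel. For every regular channel,*

$$\frac{|\mathcal X|}{|\mathcal Y|}\le\frac{|\mathcal X|}{|\mathcal X^*|}\le\frac{\sigma_{\rm all}^2}{\sigma^2}\le|\mathcal X|.\tag{25}$$

*Proof.* Put $\epsilon_N=2\sigma\sqrt{2\ln\ln N/N}$ and $R(N)=\max_{n\le N}R_L(n)$. If $\mathcal N<8\sigma^2$, then $\tau_{\epsilon_N}\le N$ for all large $N$. When all the intervals contain $C$, this gives $0\le C-R(N)\le\epsilon_N$ for all large $N$. That event is null by Theorem V.5 with $\psi=\sqrt{2\ln\ln t}$. The cyclic case is identical.

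For Algorithm 2, inverting Theorem IV.2(a) gives $\mathcal N\le8\sigma^2$. Finally, Eq. 25 compares the $\ell_1$ and $\ell_2$ norms of the vector $(u_x\sigma_x)_{x\in\mathcal X^*}$. □

The factor $|\mathcal X|/|\mathcal Y|$ appears in [2] as the most one might hope to save. By Eq. 25 it is, asymptotically and for almost every channel, a guaranteed saving. This remains true however the equally allocated samples are processed.

At finite accuracy, Theorems IV.1 and V.1 also match. Under the hypotheses of Theorem V.1, their ratio is at most

$$c'(p)\,\ln^2(1/\epsilon)\,\ln\big(|\mathcal X|\ln(e/\epsilon)\big),$$

where $c'(p)$ depends only on $p$.

## VII. Conclusions and Future Work

One online algorithm removes the $\log N$ factor from the convergence rate of [2] for every DMC. For almost every channel, its rate is optimal to the precision of Kolmogorov's integral test. For channels whose entries and capacity are bounded away from zero, its non-asymptotic probe count is optimal up to logarithmic factors.

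Several questions remain. The null set in Theorem V.5 may depend on the strategy, and on that set Theorem V.2 determines the leading constant only within a factor of two. We have not found the best constant for the width when the optimal input is not unique, or the best rate when $\sigma=0$.

The results also concern the number of probes only. Computing $R_U$ means maximizing a convex function, and we give no efficient method for it. The starting time $m_0$ in Eq. 7 is very large and was not optimized, so Theorem IV.1 is the relevant guarantee at moderate $N$.
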